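# An All-or-Nothing Threshold for Distributed Spectrum Reuse on Worst-Case Interference Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how long $M$ secondary users (SUs) need before they can exploit the spatial reuse available in an unknown connected interference graph. Computation is unlimited, and the number of channels is $M^{o(1)}$. In the worst case the answer is $M^{2+o(1)}$ slots, and almost nothing can be gained earlier. For every distributed policy there is a graph on which it earns a vanishing fraction of the optimal throughput in each of the first $M^{2-o(1)}$ slots. This holds even if the SUs know their neighbors and the idle probabilities, and have a free control channel with $M^{o(1)}$-bit packets that is subject to the same interference. For a suitable subpolynomial number of channels, the graph allows all $M$ SUs to be served together, while the policy serves $o(M)$. Conversely, if the best idle probability is bounded away from zero, a policy that uses only sensing and acknowledgments earns a $1-o(1)$ fraction of the optimum over $M^{2+a}$ slots, for any fixed $a>0$. The minimax regret is $M^{1+o(1)}\min\{n,M^2\}$ for all horizons $n\le M^3$.**

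***Index Terms*—Cognitive radio, spatial reuse, multi-armed bandit, communication complexity.**

## I. Introduction

In opportunistic spectrum access, secondary users (SUs) transmit on licensed channels while the owners are idle. When the idle probabilities are unknown, this is a multi-user bandit problem. If every two SUs interfere, distributed policies attain logarithmic regret [2], [3]. By signaling through deliberate collisions, they can even match a central controller asymptotically [4], [5].

Zhang, Tay, Li, Esseghir and Gaïti [1] allow an arbitrary interference graph, so that non-adjacent SUs can share a channel. Their centralized policy has logarithmic regret and their distributed policies have linear regret. After noting that optimal allocation is NP-hard, they remark that sublinear regret cannot in general be expected of a distributed policy. Other work on interference graphs uses a central controller [6], or compares with an approximate [7] or a stable [8] allocation.

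On a fixed network, however, solving an NP-hard problem once is only a constant cost. The remark in [1] therefore suggests a quantitative question. *If computation is free, how long must regret stay linear, and how much throughput can be secured in the meantime?* The SUs can spend about $M^2$ slots collecting the whole graph at one node. One might expect that a tenth of the optimal throughput can be reached much sooner. We show that in the worst case it cannot.

The closest lower bounds concern the CONGEST model, in which every edge is a private link carrying $O(\log M)$ bits per round. There, nearly quadratic time is needed to find a maximum independent set [9], a $(7/8+\varepsilon)$-approximation [10], or a $(3/4+\varepsilon)$-approximation [11]. Nearly linear time is needed for the ratio $1/2+\varepsilon$ [11]. These results leave open whether a constant share of the throughput is quickly attainable. Larger gaps are known in other models: for small cliques when the edges are divided between two parties [12], and for coloring in one pass over a stream [13]. Those arguments do not cover interacting nodes that each know all their incident edges. Our bound is for radio communication, and we make no claim about CONGEST.

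Our contributions, for connected graphs and $N=M^{o(1)}$ channels, are as follows.

1) We give a policy with sublinear regret that needs no control messages and no knowledge of the graph. Its coordination phase uses $O(M^2)$ idle slots.

2) We prove that every policy, even with a radio control channel of $M^{o(1)}$-bit packets, earns an $o(1)$ fraction of the optimal throughput for $M^{2-o(1)}$ slots on some graph. The bound holds for all idle probabilities and needs no complexity assumption.

3) When $N\ge\exp(C\sqrt{\log M}\log\log M)$, the hard graph is $N$-colorable. The minimax regret over these horizons is then $(1-o(1))Mn$, asymptotically that of never transmitting.

The lower bound combines several known ideas. The reduction from multiparty disjointness follows [11]. We store a nearly quadratic amount of data in the graph using the progression-free colorings of [14], [15], much as Ruzsa–Szemerédi graphs are used in [16]. We turn a locally checkable proof into a graph as in [17] and amplify the gap as in [18]. The passage from one independent set to a full coloring adapts the translation idea of [19], [20]. Our task is to carry out all these steps with only an $M^{o(1)}$ factor of growth in the number of SUs, and with only $M^{o(1)}$ bits per slot passing between the parties.

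Section II defines the model. Section III gives the policy, Section IV the lower bound, and Section V the resulting threshold. Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Write $[a]=\{1,\dots,a\}$. The SUs are the vertices of a connected graph $G$ on $[M]$, where $M\ge2$. There are $N\le M$ channels. Channel $j$ is idle with probability $\mu_j\in(0,1]$, independently across channels and slots, and its state is the same for all SUs. For the analysis we order the channels so that $\mu_1\ge\dots\ge\mu_N$.

Before each slot, every SU selects a channel to sense and decides whether it will transmit if the channel is idle. A transmission succeeds if no neighbor transmits on the same channel. Let $I_j(t)$ be the set of SUs that decide to transmit on channel $j$ in slot $t$ and have no neighbor that does so. This set is independent in $G$. The expected throughput in slot $t$ is
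$$W(t)=\sum_{j=1}^N\mu_j\,\mathbb E|I_j(t)|.\tag{1}$$
A genie that knows $G$ and $\mu$ attains
$$W^*=\max\Big\{\sum_{j=1}^N\mu_j|I_j| : I_1,\dots,I_N\text{ are disjoint independent sets}\Big\}.\tag{2}$$
This is the graph-coloring form of the allocation problem, as used in [1, Sec. IV]. The regret of a policy $\psi$ is
$$R(n,\psi)=\sum_{t=1}^n\big(W^*-W(t)\big),$$
and every term of the sum is nonnegative. If $\alpha(G)$ is the independence number, then $\mu_1\alpha(G)\le W^*\le\mu_1M$.

Each SU knows $M$, $N$, $n$ and its own index, and has unlimited computing power. We consider two classes of policies.

In an *acknowledgment policy*, an SU observes only the state of the channel it senses and, if it transmits, whether it succeeded. This is the channel feedback of [1].

In a *$B$-assisted policy*, the SUs also have the following help.

- Each SU knows $\mu$ and the indices of its neighbors, and all SUs share a random string.
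- After each slot, each SU learns, for every channel, whether some neighbor transmitted on it.
- After each slot, each SU may broadcast a $B$-bit packet on a separate control channel that is always available and costs nothing. An SU learns whether zero, one or several neighbors broadcast. It receives the packet if exactly one did.

Our upper bound uses an acknowledgment policy. Our lower bound covers all $B$-assisted policies, which include the acknowledgment policies for every $B\ge0$. All implied constants are absolute.

## III. A Policy Without Control Messages

An SU with acknowledgment feedback learns about other SUs only by transmitting, which disturbs its neighbors. Algorithm 1 nevertheless collects the graph in $O(M^2)$ idle slots, by pipelining bits along shortest paths. Until its last step, all SUs sense the channels in the same cyclic order. We call a slot a *round* if the sensed channel is idle. All SUs agree on which slots are rounds.

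**Algorithm 1** Gather-and-assign policy $\psi^{\rm GA}$

1. Stay silent for $NL$ slots, where $L=\lceil n^{2/3}\rceil$. SU 1 records the empirical idle probabilities $\hat\mu_j$.
2. Discover neighbors by testing each pair of SUs.
3. Build a breadth-first tree rooted at SU 1.
4. Pass a token around the tree, so that each SU learns its descendants.
5. Send each SU's row of the adjacency matrix to SU 1.
6. SU 1 solves (2) with $\hat\mu$ in place of $\mu$ and sends each SU its assignment.
7. Use this allocation in all remaining slots.

Appendix A gives the schedules for steps 2–6 and proves the following bound.

*Theorem 1:* The policy $\psi^{\rm GA}$ is an acknowledgment policy. For every connected $G$ and every $\mu$,
$$R(n,\psi^{\rm GA})=O\Big(\frac{NW^*}{\mu_1}\big(M^2+n^{2/3}\big)\Big).$$

Restarting with doubled horizons gives regret $o(n)$ on every fixed connected network without knowledge of $n$.

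## IV. Throughput Before the Threshold

### A. The lower bound

*Theorem 2:* There is a constant $C$ with the following property. Let $0<\varepsilon\le1/2$, put
$$\Lambda=\exp\Big(C\sqrt{\log M}\,\log\frac1\varepsilon\Big),\qquad n_0=\Big\lfloor\frac{M^2}{\Lambda N^4(B+1)}\Big\rfloor,$$
and suppose that $n_0\ge1$. For every $\mu$ and every $B$-assisted policy, there is a connected graph on $M$ SUs such that:

(a) $W(t)\le\varepsilon W^*$ in every slot $t\le n_0$;

(b) $W^*\ge \dfrac{M}{4\max\{N,\Lambda\}}\sum_j\mu_j$;

(c) if $N\ge\Lambda$, the graph is $N$-colorable.

The rest of this section constructs the graph. The proof is completed in Appendix D.

### B. Results used

*Fact 1 ([14], [15]):* The set $[3m]$ has a coloring $\varphi$ with $2^{O(\sqrt{\log m})}$ colors in which no three distinct integers in arithmetic progression have the same color.

*Fact 2 ([21], with zero padding):* There are an integer $C_0$ and a constant $\gamma\in(0,1)$ such that, for every $a\ge1$, some map $\mathrm{Enc}:\{0,1\}^a\to\{0,1\}^{C_0a}$ has relative distance at least $\gamma$ and is computed by a Boolean circuit of size $O(a)$.

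*Fact 3 (short proofs of proximity; [22, Sec. 9], building on [23]):* For every fixed $\delta>0$ there are constants $\kappa>0$ and $q$ with the following property. For any Boolean circuit of size $S$, there is a list of at most $S(\log S)^{O(1)}$ constraints, each on $q$ Boolean variables taken from the circuit's inputs and from auxiliary variables, such that:

- every accepted input extends to an assignment that satisfies all the constraints;
- if an assignment violates at most a $\kappa$ fraction of the constraints, its input part is within relative Hamming distance $\delta$ of an accepted input.

*Fact 4 ([24]):* Suppose $p$ parties hold subsets of a $K$-element set. The subsets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise disjoint. Any public-coin blackboard protocol that distinguishes the two cases with error at most $1/3$ writes $\Omega(K/p)$ bits.

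We fix $\delta=\gamma^2/40$, take the corresponding $\kappa$ and $q$, and set $\zeta=\min\{\delta,\kappa/2\}$.

### C. Storing a set in pairwise conflicts

Let $p\ge2$, let $\ell$ be a sufficiently large integer, and put $m=C_0\ell$. We identify a set $X\subseteq[m]\times[\ell]$ with a binary matrix whose rows are $X[z]\in\{0,1\}^\ell$. The aim is to certify that $(z,i)\in X$ using about $m$ variables, although $X$ has about $m^2$ bits.

**Words.** The *address* of $(z,i)$ is the codeword $\mathrm{Enc}(z,i)$. It has length $h=2C_0\lceil\log_2m\rceil\le m$, and we index its bits modulo $h$. A *valid word* consists of:

- a header $(z,i,w)\in[m]\times[\ell]\times\{0,1\}^\ell$ with $w_i=1$;
- for each $u\in[m]$, a *left block* $\mathrm{Enc}\big(\varphi(u+2z),\ \mathrm{Enc}(w)_u\big)$;
- for each $v\in[2m]$, a *right block* $\mathrm{Enc}\big(\varphi(v+z),\ \mathrm{Enc}(z,i)_{v\bmod h}\big)$.

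Each block encodes one color, written as a bit string, and one further bit. The blocks have a common length $\beta=O(\sqrt{\log m})$, and a word has at most $4m\beta$ bits.

A circuit of size $m(\log m)^{O(1)}$ recognizes valid words by checking the header and recomputing the blocks. Indeed, both color sequences are shifts of a fixed table, so they can be computed by $O(\log m)$ layers of conditional shifts. The encodings are covered by Fact 2. Applying Fact 3 to this circuit gives a list of $J\le m(\log m)^{O(1)}$ constraints, which do not depend on $X$.

**Conflicts.** Suppose that left block $u$ encodes $(c,b)$ and right block $v$ encodes $(c',b')$. They form an *$X$-conflict* if
$$z:=v-u\in[m],\qquad c=c'=\varphi(u+2z),\qquad b\ne\mathrm{Enc}(X[z])_u.\tag{3}$$
The color condition will ensure that a valid word is tested only against the row named in its header.

**Probes.** Let $k=\lceil\zeta^{-1}\ln(2ep)\rceil$. A *probe* is a list of $k$ block positions and $k$ constraints.

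*Lemma 1:* For every $Q\ge p(3m+J+1)$, there is a list of $Q$ probes such that any $Q/p$ or more of them together omit at most a $\zeta$ fraction of the blocks and at most a $\zeta$ fraction of the constraints.

Fix such a list, and treat probes with different indices as distinct. Put $d=k(\beta+q)$. A *view* is a pair $(P,a)$, where $P$ is a probe and $a\in\{0,1\}^d$ lists values for the variables of its blocks and then of its constraints. The view is *admissible* if repeated variables receive equal values, every listed block is a codeword, and every listed constraint is satisfied.

We use two symmetric relations between views.

- Two views are *$X$-compatible* if both are admissible, they agree on their common variables, and no block of one forms an $X$-conflict with a block of the other.
- Two views are *address-compatible* unless one lists a right block $v$ and the other a right block $v'\equiv v\pmod h$, and these blocks are codewords carrying different bits.

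A family of views is *large* if it involves at least $Q/p$ probes. Two families are compatible, in either sense, if each view of one is compatible with each view of the other.

*Lemma 2:*

(a) If $X_1,\dots,X_p$ have a common element, there are views $(P,a_{r,P})$, one for each $r\in[p]$ and each probe $P$, such that any two are address-compatible and any two with the same $r$ are $X_r$-compatible. The two views may coincide.

(b) Let $U_1,U_2,U_1',U_2'$ be large families. Suppose $U_1$ and $U_2$ are $X$-compatible, $U_1'$ and $U_2'$ are $X'$-compatible, and $U_1$ and $U_1'$ are address-compatible. Then $X\cap X'\ne\emptyset$.

Both lemmas are proved in Appendix B.

### D. The interference graph

Let party $r\in[p]$ hold a set $X_r\subseteq[m]\times[\ell]$. We create $p^2$ *groups* and give $p$ of them to each party.

Identify $\{0,1\}^d$ with the field $\mathbb F$ of order $2^d$, and note that $2^d\ge p^2$. Give each group $g$ a vector $e_g=(1,\lambda_g,\lambda_g^2)\in\mathbb F^3$, with the $\lambda_g$ distinct. Any three of these vectors are linearly independent. Put $s_0=2^{3d}$, let $s$ be a positive multiple of $s_0$, and put $A=p^2Q$.

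The graph $G_0(X_1,\dots,X_p)$ has the $sA$ vertices $(g,P,\xi,c)$, where $g$ is a group, $P$ is a probe, $\xi\in\mathbb F^3$ and $c\in[s/s_0]$. Its edges are defined by three rules.

1) The $s$ vertices with the same group and probe form a clique.

2) Vertices with the same group and different probes are non-adjacent.

3) For $g\ne g'$, the vertices $(g,P,\xi,c)$ and $(g',P',\xi',c')$ are non-adjacent exactly when there are $a,a'\in\mathbb F$ such that
$$\xi-ae_g=\xi'-a'e_{g'}\tag{4}$$
and the views $(P,a)$ and $(P',a')$ are compatible. Here compatible means $X_r$-compatible if party $r$ owns both groups, and address-compatible otherwise.

A vertex belongs to the party that owns its group. The following properties are proved in Appendix C.

*Proposition 1:*

(a) We always have $\alpha(G_0)\le A$. If the sets $X_r$ have a common element, then $G_0$ can be partitioned into $s$ independent sets of size $A$.

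(b) If the sets $X_r$ are pairwise disjoint, then $\alpha(G_0)\le3A/p$.

(c) Edges within party $r$ depend only on $X_r$. There is a fixed partition of the vertices into at most $p^2s_0(h+1)^k$ *classes*, each within one party, such that adjacency between vertices of different parties depends only on their classes.

## V. The Threshold and the Minimax Regret

Let $R^*(n)=\inf_\psi\sup_{G,\mu}R(n,\psi)$, where $G$ ranges over connected graphs on $M$ SUs. The following holds whether $\psi$ ranges over acknowledgment policies or over $B$-assisted policies.

*Corollary 1:* Let $M\to\infty$ with $N=M^{o(1)}$ and $B+1=M^{o(1)}$, and fix $a>0$.

(a) If $n\le M^{2-a}$, then for every $\mu$ and every policy there is a connected graph on which the total expected throughput is $o(nW^*)$.

(b) If $n\ge M^{2+a}$ and $\mu_1$ is bounded away from zero, then $\psi^{\rm GA}$ has total expected throughput $(1-o(1))nW^*$ on every connected graph.

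(c) For $1\le n\le M^3$, we have $R^*(n)=M^{1+o(1)}\min\{n,M^2\}$.

(d) If $N\ge\exp(C\sqrt{\log M}\log\log M)$ and $n\le M^{2-a}$, then $R^*(n)=(1-o(1))Mn$.

*Proof:* Apply Theorem 2 with $\varepsilon=1/\log M$. Then $\Lambda=M^{o(1)}$ and $n_0=M^{2-o(1)}$, which gives (a). Part (b) follows on dividing the bound of Theorem 1 by $nW^*$.

For the upper bound in (c), use $R(n,\psi)\le Mn$ together with Theorem 1, noting that $W^*/\mu_1\le M$ and $n^{2/3}\le M^2$. For the lower bound, take every $\mu_j=1$. Theorem 2 gives $W^*\ge M/(4\Lambda)$ and regret at least $(1-\varepsilon)W^*\min\{n,n_0\}$. Under the hypothesis of (d), the same graph is $N$-colorable, so $W^*=M$. ■

## VI. Conclusion

With unlimited computation, sublinear regret is attainable on every connected interference graph from sensing and acknowledgments alone. With subpolynomially many channels, however, a vanishing share of the optimal throughput is all that can be guaranteed for $M^{2-o(1)}$ slots. Up to a subpolynomial factor, securing any fixed share takes as long as collecting the whole graph.

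These are asymptotic worst-case results. The hard graphs are dense and are not claimed to arise from a geometric placement of SUs. They also have bounded diameter, so unlimited interference-free messages between neighbors would reveal them in a constant number of exchanges. The way in which control messages are modeled is therefore decisive. Two questions remain open here: the threshold for graphs of a given maximum degree, and how few channels suffice for Corollary 1(d).

## Appendix A: Proof of Theorem 1

Suppose $x$ and $y$ are adjacent and all other neighbors of $y$ are silent. Then $x$ can send $y$ a bit in one round: $y$ transmits, $x$ transmits if the bit is 1, and $y$ reads the bit from its acknowledgment. In the schedules below, SUs that are not mentioned stay silent. The length of each schedule in rounds depends only on $M$ and $N$.

*Step 2.* Reserve one round for each pair of SUs. Both transmit, and they collide exactly when they are adjacent.

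*Step 3.* Give SU 1 depth 0. For each $f=0,\dots,M-2$ in turn, reserve one round for each SU $y$. In that round all SUs of depth $f$ transmit, and so does $y$ if it has no depth yet. If such a $y$ collides, it takes depth $f+1$. This computes all distances from SU 1.

Next, using two rounds per ordered pair, neighbors exchange their depths modulo 3. Each SU other than the root chooses as its parent a neighbor whose depth is one smaller. One more round per ordered pair informs the parents.

*Step 4.* A token makes a depth-first tour of the tree, in $2(M-1)$ moves of $2M$ rounds each. In the $y$-th of the first $M$ rounds of a move, SU $y$ transmits unless it holds the token. The holder transmits only in the round of the intended recipient. The recipient is therefore the only other SU to see a collision.

In the next $M$ rounds, the holder sends the recipient the indicator vector of the SUs visited so far. By comparing the vectors at its first and last visits, each SU learns its descendants. In particular, it knows for each $y$ whether it lies on the tree path between $y$ and the root.

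*Steps 5 and 6.* To send $D$ bits up one such path, pass bit $b\in\{0,\dots,D-1\}$ from depth $f$ to depth $f-1$ in round $3b+M-f$. In each round, the senders' depths lie in one residue class modulo 3 and the receivers' depths lie in another. The path has one SU at each of its depths, and adjacent SUs differ in depth by at most one. Hence the only neighbor of a receiver that can transmit is its sender.

The transfer fits in $3D+M$ rounds, and the downward transfer is symmetric. We serve the SUs one at a time, with $D=M$ in step 5 and $D=\lceil\log_2(N+1)\rceil$ in step 6.

*Regret.* Steps 2–6 take $O(M^2)$ rounds. The best channel is sensed once every $N$ slots, so these steps take $O(NM^2/\mu_1)$ slots in expectation. Each slot before step 7 contributes at most $W^*$ to the regret.

Let $a_j$ and $\hat a_j$ be the numbers of SUs on channel $j$ in an optimal allocation and in the computed allocation. Since $\sum_j\hat\mu_j(a_j-\hat a_j)\le0$, the loss per slot in step 7 is
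$$\sum_j\mu_j(a_j-\hat a_j)\le\sum_j(\mu_j-\hat\mu_j)(a_j-\hat a_j)\le\alpha(G)\sum_j|\mu_j-\hat\mu_j|.$$
Its expectation is at most $(W^*/\mu_1)NL^{-1/2}$. Therefore
$$R(n,\psi^{\rm GA})\le W^*NL+O\Big(\frac{W^*NM^2}{\mu_1}\Big)+\frac{nNW^*}{\mu_1\sqrt L},$$
and $L=\lceil n^{2/3}\rceil$ gives the theorem. ■

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Choose all entries of all probes independently and uniformly. Fix a set $T$ consisting of more than a $\zeta$ fraction of the blocks, or of more than a $\zeta$ fraction of the constraints. One probe avoids $T$ with probability at most $e^{-\zeta k}\le1/(2ep)$. With $\nu=\lceil Q/p\rceil$, the probability that some $\nu$ probes all avoid $T$ is at most
$$\binom Q\nu(2ep)^{-\nu}\le2^{-\nu}.$$
There are at most $2^{3m}+2^J<2^\nu$ choices of $T$, so some list works for all of them. ■

*Proof of Lemma 2(a):* Let $(z^*,i)$ be the common element. For each $r$, the header $(z^*,i,X_r[z^*])$ defines a valid word. Extend it to an assignment satisfying all constraints, and let $a_{r,P}$ be the restriction of this assignment to $P$. These views are admissible, and those with the same $r$ agree on common variables. All $p$ words have the same address, so any two views are address-compatible.

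It remains to exclude an $X_r$-conflict between blocks $u$ and $v$ of word $r$. Put $z=v-u$. If $z=z^*$, then left block $u$ carries the bit $\mathrm{Enc}(X_r[z])_u$, so (3) fails. If $z\ne z^*$, then (3) would give the same color to
$$u+2z,\qquad v+z^*=u+z+z^*,\qquad u+2z^*.$$
These are distinct elements of $[3m]$ in arithmetic progression, contrary to Fact 1. ■

*Proof of Lemma 2(b):* First consider $U_1$ and $U_2$. If a variable occurs in both families, compatibility forces all its occurrences in these families to have the same value. Let $\sigma$ give each such variable that value, and give all other variables the value 0.

Call a block or constraint *covered* if it is listed in both families. By Lemma 1, at most a $2\zeta\le\kappa$ fraction of the constraints and at most $6\delta m$ blocks are uncovered. By admissibility, $\sigma$ satisfies every covered constraint. Fact 3 now shows that the input part of $\sigma$ differs in at most $4\delta m\beta$ bits from a valid word. Let $(z,i,w)$ be the header of that word.

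Call a block *correct* if it is covered and its value under $\sigma$ is the same as in this word. A covered block is a codeword, so an incorrect covered block accounts for at least $\gamma\beta$ differing bits. The number of blocks that are not correct is therefore at most
$$6\delta m+\frac{4\delta m}{\gamma}\le\frac{10\delta m}{\gamma}=\frac{\gamma m}{4}.\tag{5}$$

Suppose that $w\ne X[z]$. Then $\mathrm{Enc}(w)_u\ne\mathrm{Enc}(X[z])_u$ for at least $\gamma m$ indices $u$. The corresponding pairs, each consisting of left block $u$ and right block $u+z$, are disjoint. By (5), both blocks of some such pair are correct. Both then carry the color $\varphi(u+2z)$, so they form an $X$-conflict. The left block is listed in $U_1$ and the right block in $U_2$, which contradicts compatibility. Hence $w=X[z]$. Since $w_i=1$, we obtain $(z,i)\in X$.

The same argument applied to $U_1'$ and $U_2'$ gives a valid word with header $(z',i',w')$, where $(z',i')\in X'$. Again at most $\gamma m/4$ blocks are not correct.

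Suppose that $(z,i)\ne(z',i')$. The two addresses differ at $\gamma h$ or more residues modulo $h$, and each residue occurs at least $\lfloor2m/h\rfloor\ge m/h$ times in $[2m]$. So at least $\gamma m$ right blocks carry different bits in the two words. One of these blocks is correct for both words. It is listed in $U_1$ and in $U_1'$, which contradicts address-compatibility. Thus $(z,i)=(z',i')\in X\cap X'$. ■

## Appendix C: Proof of Proposition 1

(a) Rule 1 partitions the vertices into $A$ cliques, so $\alpha(G_0)\le A$. Suppose there is a common element, and take the views of Lemma 2(a). If party $r$ owns group $g$, give the vertex $(g,P,\xi,c)$ the color
$$(\xi-a_{r,P}\,e_g,\ c).$$
There are $s$ colors, and each occurs exactly once in each of the $A$ cliques. Two vertices of the same color in one group are non-adjacent by rule 2. Two vertices of the same color in different groups satisfy (4) with compatible views, so they are non-adjacent by rule 3.

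(b) Suppose that $I$ is independent and $|I|>3A/p=3pQ$. In each group, $I$ has at most one vertex per probe, and so at most $Q$ vertices. Call a group *heavy* if it contains at least $Q/p$ vertices of $I$.

The groups that are not heavy contribute at most $pQ$ vertices in total, so more than $2p$ groups are heavy. If at most one party had two or more heavy groups, there would be at most $p+(p-1)$ heavy groups. Hence two different parties each have two heavy groups.

We next associate a single view with each vertex of $I$. To $x=(g,P,\xi,c)$ attach the line $\xi+\mathbb Fe_g$. If $x,y\in I$ lie in different groups, then by (4) their lines meet. They meet in a unique point $K_{xy}$, because their directions are independent.

If $x,y,y'\in I$ lie in three different groups, then
$$(K_{xy}-K_{xy'})+(K_{xy'}-K_{yy'})+(K_{yy'}-K_{xy})=0.$$
The three terms are multiples of three linearly independent vectors, so each term is zero. In particular $K_{xy}=K_{xy'}$.

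If instead $y$ and $y'$ lie in one group and $x$ in another, choose $y''\in I$ in a third group. Then $K_{xy}=K_{xy''}=K_{xy'}$. Thus $K_{xy}$ does not depend on $y$, and by symmetry it does not depend on $x$. The graph joining vertices of $I$ in different groups is connected, so all these points equal a single point $K$.

Each vertex $(g,P,\xi,c)\in I$ therefore has $\xi=K+ae_g$ for a unique $a$, and we give it the view $(P,a)$. By rule 3, views from different groups are compatible in the appropriate sense. The four heavy groups found above give four large families that satisfy the hypotheses of Lemma 2(b). So the sets of two different parties intersect, a contradiction.

(c) The first claim is immediate from the rules. Define the *tag* of a block to be its index modulo $h$ if it is a right block, and a special symbol if it is a left block. Address-compatibility of $(P,a)$ and $(P',a')$ depends only on $a$, $a'$ and the two ordered lists of tags. In (4), the elements $a$ and $a'$, if they exist, are determined by $g,\xi,g',\xi'$.

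It therefore suffices to classify vertices by their group, their vector $\xi$ and the tag list of their probe. This gives at most $p^2s_0(h+1)^k$ classes. ■

## Appendix D: Proof of Theorem 2

*Parameters.* Put $p=\lceil12/\varepsilon\rceil$. Whenever $m\le M$, we have $k=O(\log(1/\varepsilon))$ and $d=O(\sqrt{\log M}\log(1/\varepsilon))$. So for a large enough constant $C_1$, the number
$$H=\exp\big(C_1\sqrt{\log M}\log(1/\varepsilon)\big)$$
exceeds any prescribed constant and is at least each of
$$2p^3,\qquad s_0,\qquad(h+1)^k,\qquad\frac{3m+J+1}{\ell},\qquad\lceil\log_2(M+1)\rceil.$$
Take $C=12C_1$, so that $\Lambda=H^{12}$. The assumption $n_0\ge1$ gives $M\ge N^2H^6$. Set
$$\ell=\Big\lfloor\frac M{NH^3}\Big\rfloor,\qquad s=s_0\max\Big\{1,\Big\lfloor\frac N{s_0}\Big\rfloor\Big\},\qquad Q=\Big\lfloor\frac M{p^2s}\Big\rfloor.$$
Then $\ell$ is large, $m\le M$, and $N/2<s\le\max\{N,s_0\}\le NH$. Moreover,
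$$\frac Qp\ge\frac M{2p^3s}\ge\frac M{NH^2}\ge\max\{3m+J+1,\ s\}.\tag{6}$$
Hence Lemma 1 applies. We also have $A=p^2Q\ge M/(2s)$.

Form $G$ from $G_0$ by attaching $M-sA$ leaves to one fixed vertex of party 1, and give these leaves to party 1. By (6), there are fewer than $p^2s\le A/p$ leaves. Number the vertices in a way that does not depend on the sets $X_r$.

The graph $G$ is connected. Indeed, (4) fails whenever $\xi-\xi'$ is outside the span of $e_g$ and $e_{g'}$, so any two cliques in different groups are joined by an edge. By Proposition 1, we always have $\alpha(G)\le2A$, and $\alpha(G)\le4A/p$ if the sets are pairwise disjoint.

*Simulation.* The parties run the policy on $G$, each simulating its own SUs. Public coins supply the channel states and the shared random string. By Proposition 1(c), each party knows all edges incident to its SUs.

In each slot, the owner of each class writes on the blackboard:

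- for each channel, whether some member of the class has decided to transmit on it;
- at the control stage, whether zero, one or several members broadcast, and the packet if exactly one does.

The neighbors of an SU in other parties form a union of classes. These messages therefore determine all of its feedback, as well as its membership in the sets $I_j(t)$. Each party also writes, for each $j$, how many of its SUs belong to $I_j(t)$. The number of bits per slot is at most
$$H^3(N+B+2)+pN\lceil\log_2(M+1)\rceil\le H^4N(B+1).$$

Let $\mathcal E$ be the event that $|I_j(t)|>4A/p$ for some channel $j$ and some slot $t\le n_0$. The parties can tell whether $\mathcal E$ occurs, and it never occurs for pairwise disjoint sets.

Suppose that $\Pr(\mathcal E)\ge1/p$ on every intersecting input of Fact 4. Then $2p$ independent simulations distinguish the two cases with error at most $e^{-2}<1/3$. They use at most
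$$2p\,n_0H^4N(B+1)\le\frac{2pM^2}{N^3H^8}$$
bits. Fact 4, however, requires
$$\Omega\Big(\frac{m\ell}p\Big)=\Omega\Big(\frac{M^2}{pN^2H^6}\Big)$$
bits. Since $H\ge2p^3$ and $H$ exceeds any prescribed constant, this is a contradiction. We may thus fix sets with a common element for which $\Pr(\mathcal E)<1/p$.

*Throughput.* On the resulting graph, for every $j$ and every $t\le n_0$,
$$\mathbb E|I_j(t)|\le\frac{4A}p+2A\Pr(\mathcal E)\le\frac{6A}p.$$
By Proposition 1(a), the genie can place $A$ SUs on each of the best $\min\{N,s\}$ channels. Since $s>N/2$,
$$W^*\ge\frac A2\sum_j\mu_j.\tag{7}$$
Equations (1) and (7) give $W(t)\le12W^*/p\le\varepsilon W^*$, which is (a).

Part (b) follows from (7), because $A\ge M/(2s)$ and $s\le\max\{N,\Lambda\}$.

Finally, if $N\ge\Lambda$, then $N\ge s_0$, so $2\le s\le N$. The $s$-coloring of $G_0$ extends to the leaves, which proves (c). ■

## References

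[1] Y. Zhang, W. P. Tay, K. H. Li, M. Esseghir, and D. Gaïti, "Learning temporal-spatial spectrum reuse," *IEEE Trans. Commun.*, vol. 64, no. 7, pp. 3092–3103, 2016.

[2] K. Liu and Q. Zhao, "Distributed learning in multi-armed bandit with multiple players," *IEEE Trans. Signal Process.*, vol. 58, no. 11, pp. 5667–5681, 2010.

[3] A. Anandkumar, N. Michael, A. K. Tang, and A. Swami, "Distributed algorithms for learning and cognitive medium access with logarithmic regret," *IEEE J. Sel. Areas Commun.*, vol. 29, no. 4, pp. 731–745, 2011.

[4] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[5] A. Proutiere and P.-A. Wang, "An optimal algorithm for multiplayer multi-armed bandits," arXiv:1909.13079, 2019.

[6] M. Lelarge, A. Proutiere, and M. S. Talebi, "Spectrum bandit optimization," arXiv:1302.6974, 2013.

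[7] "Almost optimal channel access in multi-hop networks with unknown channel variables," arXiv:1308.4751, 2013.

[8] "Distributed learning in Markovian restless bandits over interference graphs for stable spectrum sharing," arXiv:2512.17161, 2025.

[9] K. Censor-Hillel, S. Khoury, and A. Paz, "Quadratic and near-quadratic lower bounds for the CONGEST model," arXiv:1705.05646, 2017.

[10] N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, and A. Paz, "Hardness of distributed optimization," arXiv:1905.10284, 2019.

[11] Y. Efron, O. Grossman, and S. Khoury, "Beyond Alice and Bob: Improved inapproximability for maximum independent set in CONGEST," in *Proc. PODC*, 2020.

[12] M. M. Halldórsson, X. Sun, M. Szegedy, and C. Wang, "Streaming and communication complexity of clique approximation," in *Proc. ICALP*, 2012.

[13] S. Assadi, J. Sundaresan, and H. Yazdanyar, "Coloring graphs with few colors in the streaming model," preprint, 2025.

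[14] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, pp. 331–332, 1946.

[15] A. K. Chandra, M. L. Furst, and R. J. Lipton, "Multi-party protocols," in *Proc. STOC*, 1983.

[16] A. Goel, M. Kapralov, and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," in *Proc. SODA*, 2012.

[17] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, vol. 43, no. 2, pp. 268–292, 1996.

[18] D. Zuckerman, "On unapproximable versions of NP-complete problems," *SIAM J. Comput.*, vol. 25, no. 6, pp. 1293–1304, 1996.

[19] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, vol. 41, no. 5, pp. 960–981, 1994.

[20] S. Khanna, N. Linial, and S. Safra, "On the hardness of approximating the chromatic number," *Combinatorica*, vol. 20, no. 3, pp. 393–415, 2000.

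[21] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, pp. 1723–1731, 1996.

[22] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, no. 3, art. 12, 2007.

[23] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, vol. 38, no. 2, pp. 551–607, 2008.

[24] A. Gronemeier, "Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness," in *Proc. STACS*, 2009.
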